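\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Theorem}
\renewcommand{\thefact}{\Alph{fact}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf Identification of the $\mathit{AD}(m,n)$ model\\ from its stationary distribution}
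\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the dynamics of a subcritical affine diffusion on $\R_+^m\times\R^n$ can be recovered from its stationary distribution. Our first result describes, in every dimension, all pairs of such diffusions with the same stationary distribution, assuming only that the square-root factors have positive immigration and positive volatility. When the factors interact and the model has no linear symmetry, the whole drift and the whole diffusion matrix are determined up to the unit of time. Our second result concerns latent factors. For $n\ge2$ and under an explicit generic condition, the stationary distribution of the $\R^n$-valued component alone determines the number $m$ of factors and all the coefficients, up to units and labels. Thus a single bivariate law identifies arbitrarily many interacting hidden factors. No Feller condition is needed. We deduce consistent and asymptotically normal estimators from observations whose dates are unknown.
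\end{abstract}

\section{Introduction}

Affine diffusions on the canonical state space $\mathcal D=\R_+^m\times\R^n$ were characterized by Duffie, Filipovi\'c and Schachermayer \cite{DFS}. In the terminology of Ben Alaya, Dahbi and Fathallah \cite{BDF} they are the $\mathit{AD}(m,n)$ processes. For $m\ge1$ and $n\ge0$, we consider the solution $Z=(Y,X)$ of
\begin{equation}\label{model}
\begin{cases}
\mathrm{d}Y^j_t=(a-bY_t)_j\dd t+\sqrt{2s_jY^j_t}\dd B^j_t,\qquad j=1,\dots,m,\\[2pt]
\mathrm{d}X_t=(\mu-\kappa Y_t-\theta X_t)\dd t+\displaystyle\sum_{j=1}^m\gamma_j\sqrt{2s_jY^j_t}\dd B^j_t+\Big(2A_0+2\sum_{j=1}^mY^j_tA_j\Big)^{1/2}\mathrm{d}W_t,
\end{cases}
\end{equation}
where $B$ and $W$ are independent standard Brownian motions. Here $a,s\in(0,\infty)^m$, the $m\times m$ matrix $b$ has non-positive off-diagonal entries, $\mu,\gamma_1,\dots,\gamma_m\in\R^n$, $\kappa$ is an $n\times m$ matrix, $\theta$ is an $n\times n$ matrix, and $A_0,\dots,A_m$ are symmetric positive semi-definite. By the admissibility conditions of \cite{DFS}, every affine diffusion on $\mathcal D$ whose factors $Y^j$ have positive immigration and positive volatility is of this form. We work in the subcritical case, where all the eigenvalues of $b$ and $\theta$ have positive real parts. The $\mathit{AD}(1,n)$ model of \cite{BDF} corresponds to $m=1$, $A_0=0$ and $A_1$ positive definite.

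These processes are the standard models for interest rates and stochastic volatility, see \cite{DS,DFS}. Their stationary distribution was studied by Glasserman and Kim \cite{GK}, by Barczy et al.\ \cite{BDLP1} and Bolyog and Pap \cite{BP1} for two factors, and by Jin, Kremer and R\"udiger \cite{JKR} in general. In \cite[Theorem 3.1]{BDF}, the stationary distribution of $\mathit{AD}(1,n)$ is expressed through one scalar Riccati equation, driven by the whole curve $t\mapsto e^{-t\theta\tp}\xi$, where $\xi$ is the Fourier variable. The statistical literature, on the other hand, estimates the coefficients from the transitions of an observed trajectory, see \cite{BK,BDLP2,BP2,BDF,BDF2}. The formula of \cite{BDF} suggests asking whether the transitions are needed at all.

For a general diffusion they are. Hansen and Scheinkman \cite{HSc} introduced the moment conditions implied by the stationary distribution and completed them with conditions on the transitions. An Ornstein--Uhlenbeck process, for instance, has a Gaussian stationary distribution, which retains little of the drift matrix; Dettling et al.\ \cite{Det} recover that matrix when the diffusion matrix is known and suitable entries are known to vanish. Schwank and Drton \cite{SD1,SD2} recover a nonlinear drift under restrictions on its interaction graph. The work closest to ours is that of Recke and Hansen \cite{RH}, on linear equations driven by a non-Gaussian L\'evy process with diagonal cumulant tensors. They prove that, for a connected graph and outside an algebraic set which is not explicit, the stationary distribution of the fully observed process determines the drift matrix up to a scalar. In these works the noise is additive.

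In \eqref{model} the information comes from the dependence of the noise on the state. If $m=n=1$ and $\gamma_1=\kappa=A_0=0<A_1$, then $Y_\infty$ has a gamma law of shape $a/s$ and $X_\infty$ has excess kurtosis $6s\theta/(a(2\theta+b))$. So the ratio $\theta/b$ of the two speeds of mean reversion is visible at a single date.

The aim of this paper is to prove that essentially all of the dynamics is visible in this way. Section 2 contains the notation and the Riccati representation of the stationary distribution. In Section 3 we give a necessary and sufficient condition for two models \eqref{model} to have the same stationary distribution, see Theorem \ref{thm:main}. No coefficient is supposed known, no genericity is assumed and the diffusion matrix may be singular. In Section 4 the factors $Y$ are latent, as they usually are in applications. For $n\ge2$, we prove under an explicit generic condition that the law of $X_\infty$ determines $m$ and the whole model, see Theorem \ref{thm:latent}. In Section 5 we construct estimators from undated observations; when $Y$ is observed, the estimator solves a linear least squares problem. An appendix recalls three classical results used in the proofs.

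Both theorems are read off the behavior of the Riccati equation at high frequency. The rescaling which we use for this purpose appears in \cite{FMS,FJKR}, where it gives upper bounds for characteristic functions, and the expansion of Section 4 is of Liouville--Green (WKB) type, see \cite{Olver}. We combine the exact limits with a commutator argument in Section 3, and with analytic continuation around a complex turning point in Section 4.

\section{Preliminary}

We write $x\cdot y=x\tp y$, without conjugation, and $\mathbf 1=(1,\dots,1)\tp$. Inequalities between vectors are componentwise. The letters $K$ and $\varepsilon$ denote positive constants which may change from line to line. The generator $\cA_\tau$ of \eqref{model} is linear in the vector of coefficients
\[
\tau=\big(a,b,\mu,\kappa,\theta,A_0,(s_j,\ s_j\gamma_j,\ \bar A_j)_{1\le j\le m}\big),\qquad \bar A_j:=A_j+s_j\gamma_j\gamma_j\tp .
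\]
Let $\cT_{m,n}$ be the set of subcritical parameters described in the introduction. For $c>0$, the parameter $c\tau$ corresponds to the process $(Z_{ct})_{t\ge0}$. A prime always refers to a second parameter $\tau'$, and derivatives in time are denoted by a dot.

Let $\Gamma$ be the matrix with columns $\gamma_j$. As in \cite[Lemma 3.1]{BDF}, we remove the correlation by passing to $U=X-\Gamma Y$. This process is driven by $W$ only and has drift $\tilde\mu-\tilde\kappa Y-\theta U$, where
\[
\tilde\mu=\mu-\Gamma a,\qquad \tilde\kappa=\kappa+\theta\Gamma-\Gamma b .
\]
We denote by $\tilde\kappa_j$ the columns of $\tilde\kappa$ and put
\[
\tilde\kappa_j(t)=e^{-t\theta}\tilde\kappa_j,\qquad A_j(t)=e^{-t\theta}A_je^{-t\theta\tp},\qquad G=\int_0^\infty A_0(t)\dd t,\qquad \nu=\theta^{-1}\tilde\mu .
\]
For $\xi\in\R^n$ and $1\le j\le m$, let
\[
\xi_t=e^{-t\theta\tp}\xi,\qquad \alpha_j=\frac{a_j}{s_j},\qquad q_j(\xi)=\frac{\xi\tp A_j\xi}{s_j},\qquad h_j(\xi)=\sqrt{q_j(\xi)} .
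\]
To an $n\times n$ matrix $N$ we attach the vector field $\partial_N=-(N\tp\xi)\cdot\nabla_\xi$, and we write $\Theta=\partial_\theta$. Then $\frac{\mathrm d}{\mathrm dt}f(\xi_t)=(\Theta f)(\xi_t)$ and
\begin{equation}\label{rules}
\partial_N(v\cdot\xi)=-(Nv)\cdot\xi,\qquad \partial_N(\xi\tp A\xi)=-\xi\tp(NA+AN\tp)\xi,\qquad [\partial_N,\Theta]=\partial_{\theta N-N\theta}.
\end{equation}

Let $\cU=\{(\lambda,\xi)\in\Cc^m\times\R^n:\re\lambda\ge0\}$ and
\[
F(\lambda,\xi)=a\cdot\lambda+\xi\tp A_0\xi-i\tilde\mu\cdot\xi,\qquad
R_j(\lambda,\xi)=s_j\big(q_j(\xi)-\lambda_j^2\big)-(b\tp\lambda)_j+i\tilde\kappa_j\cdot\xi .
\]
By \cite[Theorem 2.7]{DFS}, for $(\lambda,\xi)\in\cU$ the Riccati system
\begin{equation}\label{riccati}
\dot\psi_t=R(\psi_t,\xi_t),\qquad\psi_0=\lambda,
\end{equation}
has a global solution $\psi_t=\psi_t(\lambda,\xi)$ with $\re\psi_t\ge0$, and
\begin{equation}\label{affine}
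\E\big(e^{-\lambda\cdot Y_t+i\xi\cdot U_t}\mid Z_0\big)=\exp\Big(-\int_0^tF(\psi_u,\xi_u)\dd u-\psi_t\cdot Y_0+i\xi_t\cdot U_0\Big).
\end{equation}
Although $R$ is quadratic in $\xi$, the solution satisfies a linear bound.

\begin{lemma}\label{lem:bound}
For all $(\lambda,\xi)\in\cU$ and $t\ge0$, we have $\|\psi_t(\lambda,\xi)\|\le K(\|\lambda\|+\|\xi\|)e^{-\varepsilon t}$.
\end{lemma}

\begin{proof}
The function $h_j$ is a seminorm, hence Lipschitz. So $\eta_j=\psi_{t,j}-h_j(\xi_t)$ satisfies, for almost every $t$,
\begin{equation}\label{eta}
\dot\eta_j=-s_j\big(\psi_{t,j}+h_j(\xi_t)\big)\eta_j-(b\tp\eta)_j+f_j(t),\qquad |f_j(t)|\le K\|\xi_t\| .
\end{equation}
Since $\re\psi_t\ge0$ and $b_{kj}\le0$ for $k\ne j$, the vector $|\eta|=(|\eta_j|)_j$ satisfies $\frac{\mathrm d}{\mathrm dt}|\eta|\le-b\tp|\eta|+K\|\xi_t\|\mathbf 1$. We conclude by Theorem \ref{A} and the exponential decay of $e^{-tb}$ and $e^{-t\theta}$.
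\end{proof}

The origin is an exponentially stable equilibrium of the polynomial vector field $\cR=\sum_kR_k\partial_{\lambda_k}+\Theta$ on $\Cc^{m+n}$. Its basin of attraction is open and contains $\cU$, and
\begin{equation}\label{Phi}
\Phi(\lambda,\xi):=\int_0^\infty F(\psi_t,\xi_t)\dd t=\int_0^\infty a\cdot\psi_t(\lambda,\xi)\dd t+\xi\tp G\xi-i\nu\cdot\xi
\end{equation}
is holomorphic there. Letting $t\to\infty$ in \eqref{affine}, we recover the known fact \cite{JKR,BDF} that $Z_t$ converges in law to the unique stationary distribution $\pi_\tau$. If $(Y_\infty,X_\infty)$ has this distribution, then
\begin{equation}\label{stat}
\E\big(e^{-\lambda\cdot Y_\infty+i\xi\cdot X_\infty}\big)=\exp\big(-\Phi(\lambda-i\Gamma\tp\xi,\xi)\big),\qquad(\lambda,\xi)\in\cU .
\end{equation}
In particular $\pi_\tau$ has moments of all orders and is determined by them. The flow property gives
\begin{equation}\label{flow}
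\Phi(\lambda,\xi)=\int_0^tF(\psi_u,\xi_u)\dd u+\Phi(\psi_t,\xi_t),\qquad\text{and hence}\qquad F+\cR\Phi=0 .
\end{equation}
We put $g_j=\partial_{\lambda_j}\Phi$. Differentiating the last equation, we get
\begin{equation}\label{geq}
a_j+\cR g_j-2s_j\lambda_jg_j-(bg)_j=0 .
\end{equation}
The vector $J=\partial_{\lambda_j}\psi$ solves
\begin{equation}\label{J}
\dot J_k=-2s_k\psi_{t,k}J_k-(b\tp J)_k,\qquad J_k(0)=\delta_{jk}.
\end{equation}
By Theorem \ref{A} we have $|J_k(t)|\le(e^{-tb})_{jk}$, so that $|g_j|\le\bar y_j$ on $\cU$, where $\bar y:=b^{-1}a$. Finally, $\bar y$ is the mean of $Y_\infty$, its entries are positive, and the covariance matrix $\Sigma$ of $Y_\infty$ solves
\begin{equation}\label{lyap}
b\Sigma+\Sigma b\tp=2\diag(s_1\bar y_1,\dots,s_m\bar y_m).
\end{equation}
Thus $\Sigma$ is positive definite.

\section{Identification from the stationary distribution}

The following theorem lists all the changes of the coefficients which leave the stationary distribution unchanged.

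\begin{theorem}\label{thm:main}
Let $\tau,\tau'\in\cT_{m,n}$. Then $\pi_\tau=\pi_{\tau'}$ if and only if there is a matrix $C=\diag(c_1,\dots,c_m)$, with all $c_j>0$ and $Cb=bC$, such that
\begin{enumerate}[label=\arabic*)]
\item $a'=Ca$, $s'=Cs$, $b'=Cb$ and $\Gamma'=\Gamma$;
\item $\tilde\kappa'_j(t)=c_j\tilde\kappa_j(c_jt)$ and $A'_j(t)=c_jA_j(c_jt)$, for all $t\ge0$ and $1\le j\le m$;
\item $G'=G$ and $\nu'=\nu$.
\end{enumerate}
\end{theorem}

The relation $Cb=bC$ means that $c_j=c_k$ as soon as $b_{jk}\neq0$. So each group of interacting factors is determined up to its own unit of time, together with the complete response of $X$ to these factors. Of the Gaussian part of $X$, only the mean and the covariance are seen. The proof rests on the next lemma, which we establish afterwards.

\begin{lemma}\label{lem:layer}
If $\re\lambda_k>0$ for all $k$ and $\xi\in\R^n$, then
\[
\lim_{r\to\infty}r\,g_j(r\lambda,r\xi)=\frac{\alpha_j}{\lambda_j+h_j(\xi)},\qquad1\le j\le m .
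\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume first that 1) and 2) hold with $Cb=bC$. The system \eqref{riccati} splits according to the level sets of $j\mapsto c_j$, and its forcing term is $\xi\tp A_j(t)\xi+i\tilde\kappa_j(t)\cdot\xi$. By uniqueness, $\psi'_{t,j}=\psi_{c_jt,j}$. Hence
\begin{equation}\label{same}
\int_0^\infty a'\cdot\psi'_t\dd t=\int_0^\infty a\cdot\psi_t\dd t .
\end{equation}
By \eqref{Phi} and \eqref{stat}, the equality $\pi_\tau=\pi_{\tau'}$ is then equivalent to 3). It therefore remains to show that $\pi_\tau=\pi_{\tau'}$ implies 1) and 2) with $Cb=bC$. We do this in four steps.

\medskip\noindent\textbf{Step 1: the diffusion matrix.} By \eqref{stat}, $\Phi(\lambda-i\Gamma\tp\xi,\xi)=\Phi'(\lambda-i(\Gamma')\tp\xi,\xi)$ on $\cU$. Lemma \ref{lem:layer} gives
\[
\frac{\lambda_j-i\gamma_j\cdot\xi+h_j(\xi)}{\alpha_j}=\frac{\lambda_j-i\gamma'_j\cdot\xi+h'_j(\xi)}{\alpha'_j},\qquad\lambda_j>0,\ \xi\in\R^n .
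\]
So $\alpha'=\alpha$, $\Gamma'=\Gamma$ and $h'=h$, and consequently $\Phi'=\Phi$. With $c_j:=s'_j/s_j$, we have $a'=Ca$ and $A'_j=c_jA_j$.

\medskip\noindent\textbf{Step 2: the matrix $b$.} In this step $\xi=0$. From $\cR\Phi=-F$ and $\cR'\Phi=-F'$ we obtain $[\cR,\cR']\Phi=\cR'F-\cR F'$, that is,
\begin{equation}\label{bracket}
\sum_k(\cR R'_k-\cR'R_k)\,g_k+\cR F'-\cR'F=0 .
\end{equation}
Put $e_k(\lambda)=\sum_j(s'_kb_{jk}-s_kb'_{jk})\lambda_j$. The cubic terms cancel in $\cR R'_k-\cR'R_k$, and the quadratic terms cancel in $\cR F'-\cR'F$ because $a'_ks_k=a_ks'_k$. We are left with
\[
\cR R'_k-\cR'R_k=2\lambda_ke_k+\sum_j(s_jb'_{jk}-s'_jb_{jk})\lambda_j^2+(\text{a linear form}),\qquad \cR F'-\cR'F=-\sum_k\alpha_ke_k .
\]
We evaluate \eqref{bracket} at $r\lambda$, where $\lambda\in(0,\infty)^m$, divide by $r$ and let $r\to\infty$. By Lemma \ref{lem:layer},
\[
\sum_k\alpha_k\Big(e_k(\lambda)+\sum_j(s_jb'_{jk}-s'_jb_{jk})\frac{\lambda_j^2}{\lambda_k}\Big)=0 .
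\]
The functions $\lambda_j$ and $\lambda_j^2/\lambda_k$, $j\ne k$, are linearly independent. The coefficient of $\lambda_j^2/\lambda_k$ gives $b'_{jk}=c_jb_{jk}$ for $j\ne k$. The coefficient of $\lambda_j$ then gives
\begin{equation}\label{harmonic}
\sum_{k\ne j}a_kb_{jk}(c_k-c_j)=0,\qquad1\le j\le m .
\end{equation}
The matrix $b'-Cb$ is diagonal and $(b'-Cb)\bar y=a'-Ca=0$. As $\bar y$ has positive entries, $b'=Cb$.

\medskip\noindent\textbf{Step 3: interacting factors have the same clock.} Let $M=b\Sigma$. By \eqref{lyap} for $\tau$ and for $\tau'$, both $M+M\tp$ and $CM+M\tp C$ are diagonal. Hence $M_{jk}=0$ whenever $c_j\neq c_k$, and the same holds for $M^{-1}$.

Let $S$ be the set of indices where $c_j$ is maximal. For $j\in S$, all the terms in \eqref{harmonic} are non-negative, so $b_{jk}=0$ for $k\notin S$. Thus the block $(S,S^c)$ of $\Sigma^{-1}=M^{-1}b$ vanishes. Since $\Sigma^{-1}$ is symmetric, its block $(S^c,S)$ vanishes too, and so does that of $b=M\Sigma^{-1}$. For $j\notin S$, the sum \eqref{harmonic} now runs over $k\notin S$ only. We can therefore repeat the argument with the next largest value of $c_j$, and so on. This proves $Cb=bC$.

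\medskip\noindent\textbf{Step 4: the response of $X$.} Fix a level set $S=\{j:c_j=c\}$. By Step 3, the functions $g_j$, $j\in S$, depend only on $(\lambda_k)_{k\in S}$ and $\xi$. Subtracting $c$ times \eqref{geq} from the same equation for $\tau'$, we find
\begin{equation}\label{sym}
\Big(i\sum_{k\in S}(v_k\cdot\xi)\,\partial_{\lambda_k}+\partial_N\Big)g_j=0\quad\text{on }\cU,\qquad j\in S,
\end{equation}
with $v_k=\tilde\kappa'_k-c\tilde\kappa_k$ and $N=\theta'-c\theta$.

We claim that whenever real vectors $v_k$ and a real matrix $N$ satisfy \eqref{sym},
\begin{equation}\label{claim}
v_j=0\quad\text{and}\quad NA_j+A_jN\tp=0,\qquad j\in S .
\end{equation}
Indeed, the flow of the vector field in \eqref{sym} sends $\xi$ to $e^{-tN\tp}\xi$ and adds $i\int_0^tv_k\cdot e^{-uN\tp}\xi\dd u$ to $\lambda_k$. It preserves $g_j$ and $\re\lambda$, and it commutes with dilations. By Lemma \ref{lem:layer} it preserves $\lambda_j+h_j(\xi)$. The imaginary and real parts of this statement give \eqref{claim}.

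Let $\mathfrak n$ be the vector space of real matrices $N$ such that $\partial_Ng_j=0$ for all $j\in S$. By \eqref{claim}, $\tilde\kappa'_j=c\tilde\kappa_j$ for $j\in S$, and $\theta'-c\theta\in\mathfrak n$. Let $N\in\mathfrak n$. Applying $\partial_N$ to \eqref{geq} gives $[\partial_N,\cR]g_j=0$ for $j\in S$. Since $\partial_Nq_k=0$ for $k\in S$, the rules \eqref{rules} show that this is again an equation of the form \eqref{sym}, with the vectors $-N\tilde\kappa_k$ and the matrix $\theta N-N\theta$. By \eqref{claim}, $N\tilde\kappa_j=0$ for $j\in S$, and $\theta N-N\theta\in\mathfrak n$. It follows that $e^{t\theta}Ne^{-t\theta}\in\mathfrak n$ for all $t$, and therefore
\begin{equation}\label{kills}
N\tilde\kappa_j(t)=0,\qquad NA_j(t)+A_j(t)N\tp=0,\qquad t\ge0,
\end{equation}
for $j\in S$. Take $N=\theta'-c\theta$. By \eqref{kills}, the functions $c\tilde\kappa_j(ct)$ and $cA_j(ct)$ solve $\dot x=-\theta'x$ and $\dot A=-\theta'A-A(\theta')\tp$, with initial values $\tilde\kappa'_j$ and $A'_j$. This proves 2).
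\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:layer}]
We first show that
\begin{equation}\label{apriori}
|g_j(\lambda,\xi)|\le K/\rho\qquad\text{whenever }\re\lambda\ge\rho\mathbf 1,\ \rho>0,\ \xi\in\R^n .
\end{equation}
We have $\frac{\mathrm d}{\mathrm dt}\re\psi_{t,k}\ge-s_k(\re\psi_{t,k})^2-(b\tp\re\psi_t)_k$, so Theorem \ref{A} gives $\re\psi_t(\lambda,\xi)\ge\psi_t(\rho\mathbf1,0)$. Applying the same theorem to the moduli in \eqref{J}, we get $|\partial_{\lambda_j}\psi_{t,k}(\lambda,\xi)|\le\partial_{\lambda_j}\psi_{t,k}(\rho\mathbf1,0)$. Hence $|g_j(\lambda,\xi)|\le g_j(\rho\mathbf1,0)$. At the point $(\rho\mathbf1,0)$, the equation $F+\cR\Phi=0$ reads
\[
\sum_k\big(s_k\rho+(b\tp\mathbf1)_k\big)g_k(\rho\mathbf1,0)=\sum_ka_k .
\]
As all the $g_k(\rho\mathbf1,0)$ are non-negative, this proves \eqref{apriori} for large $\rho$. For the other values of $\rho$ we use $|g_j|\le\bar y_j$.

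Next, for $(\lambda,\xi)\in\cU$, the function $\chi^r_\sigma=r^{-1}\psi_{\sigma/r}(r\lambda,r\xi)$ solves
\[
\dot\chi^r_{\sigma,k}=s_k\big(q_k(\xi_{\sigma/r})-(\chi^r_{\sigma,k})^2\big)+r^{-1}\big(i\tilde\kappa_k\cdot\xi_{\sigma/r}-(b\tp\chi^r_\sigma)_k\big),\qquad\chi^r_0=\lambda .
\]
For $r=\infty$ the system is decoupled. Writing $h_k=h_k(\xi)$, its solution is
\begin{equation}\label{chi}
\chi_{\sigma,k}=\frac{\dot w_k(\sigma)}{s_kw_k(\sigma)},\qquad w_k(\sigma)=\cosh(s_kh_k\sigma)+\lambda_k\frac{\sinh(s_kh_k\sigma)}{h_k},
\end{equation}
where the last quotient is $s_k\sigma$ if $h_k=0$. Note that $\re w_k\ge1+s_k\sigma\re\lambda_k$. By smooth dependence on parameters, $\chi^r\to\chi$ and $\partial_{\lambda_j}\chi^r_{\sigma,k}\to\delta_{jk}w_j(\sigma)^{-2}$, locally uniformly in $\sigma$. A primitive of $w_j^{-2}$ is $\sinh(s_jh_j\sigma)/(s_jh_jw_j)$, so that
\begin{equation}\label{wint}
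\int_0^\infty w_j(\sigma)^{-2}\dd\sigma=\frac1{s_j(\lambda_j+h_j)}\qquad\text{if }\re\lambda_j+h_j>0 .
\end{equation}

Now let $\re\lambda_k>0$ for all $k$. Differentiating \eqref{flow} at $t=\sigma_0/r$ gives
\[
r\,g_j(r\lambda,r\xi)=\int_0^{\sigma_0}a\cdot\partial_{\lambda_j}\chi^r_\sigma\dd\sigma+\sum_kr\,g_k(r\chi^r_{\sigma_0},r\xi_{\sigma_0/r})\,\partial_{\lambda_j}\chi^r_{\sigma_0,k} .
\]
The integral converges to $a_j\int_0^{\sigma_0}w_j^{-2}\dd\sigma$. Since $\frac{\mathrm d}{\mathrm d\sigma}\re\chi_{\sigma,k}\ge-s_k(\re\chi_{\sigma,k})^2$, we have $\re\chi_{\sigma_0,k}\ge(s_k\sigma_0+1/\re\lambda_k)^{-1}$. By \eqref{apriori}, the upper limit of the modulus of the sum is thus at most $K(1+\sigma_0)|w_j(\sigma_0)|^{-2}=O(1/\sigma_0)$. We let $\sigma_0\to\infty$ and use \eqref{wint}.
\end{proof}

\begin{definition}
The space of \emph{linear symmetries} $\mathfrak s(\tau)$ is the space of real matrices $N$ which satisfy \eqref{kills} for all $1\le j\le m$. We call $\tau$ \emph{connected} if the undirected graph on $\{1,\dots,m\}$, with an edge between $j$ and $k$ when $b_{jk}\ne0$ or $b_{kj}\ne0$, is connected.
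\end{definition}

\begin{corollary}\label{cor:rigid}
Let $\tau,\tau'\in\cT_{m,n}$ and suppose that $\mathfrak s(\tau)=\{0\}$.
\begin{enumerate}[label=\arabic*)]
\item If $\tau$ is connected, then $\pi_{\tau'}=\pi_\tau$ if and only if $\tau'=c\tau$ for some $c>0$.
\item If $\tau$ and $\tau'$ have the same transition kernel at one time $\Delta>0$, then $\tau'=\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that the conditions of Theorem \ref{thm:main} hold with $C=c\,\mathbf I_m$. Differentiating 2) in $t$ shows that $\theta'-c\theta\in\mathfrak s(\tau)$, so $\theta'=c\theta$. Since $A_0=\theta G+G\theta\tp$ and $\tilde\mu=\theta\nu$, we get $\tau'=c\tau$. In the first case $C$ is scalar by connectedness. In the second case the stationary distributions coincide, and the conditional means of $Y_\Delta$ give $e^{-\Delta Cb}=e^{-\Delta b}$. Each diagonal block of $b$ attached to a level set of $C$ has positive trace, so comparing determinants on these blocks gives $C=\mathbf I_m$.
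\end{proof}

\begin{remark}\label{rem:sym}
We have $\mathfrak s(\tau)=\{0\}$ if the columns of $\tilde\kappa,\theta\tilde\kappa,\dots,\theta^{n-1}\tilde\kappa$ span $\R^n$. The same holds if, for some $j\ge1$, $A_j$ is invertible and $\theta+A_j\theta\tp A_j^{-1}$ has $n$ distinct eigenvalues. Indeed, in coordinates where $A_j=\mathbf I_n$, the second equation in \eqref{kills} forces $N$ to be skew-symmetric and to commute with $\theta+\theta\tp$. Under either condition, the aliasing problem of Gaussian models \cite{Ph,HSa} does not occur.

For the $\mathit{AD}(1,n)$ model of \cite{BDF}, the condition $\mathfrak s(\tau)=\{0\}$ is also necessary in the first assertion: one may add a small element of $\mathfrak s(\tau)$ to $\theta$ while keeping $\tilde\kappa$ and $\nu$. In that model the condition always holds for $n=1$. For $n=2$ it fails exactly when $\tilde\kappa=0$ and $\theta A_1+A_1\theta\tp$ is a multiple of $A_1$.
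\end{remark}

\section{Identification with latent factors}

From now on $n\ge2$ whenever the factors are latent. In this section only the law of $X_\infty$ is given, and $m$ is unknown. This law does not change if we change the unit of time, permute the factors or multiply each of them by a positive constant. We call two parameters \emph{equivalent} if they are related by these operations.

Let $\cT^+_{m,n}$ be the set of $\tau\in\cT_{m,n}$ for which $A_1,\dots,A_m$ are positive definite and pairwise non-proportional. We shall use two conditions, which are invariant under equivalence:
\begin{enumerate}[label=(H\arabic*)]
\item if $A$ is one of $A_1,\dots,A_m,\bar A_1,\dots,\bar A_m$, then $\theta A+A\theta\tp$ is not a multiple of $A$;
\item if a real matrix $N$ satisfies $NA_j(t)+A_j(t)N\tp=0$ for all $t\ge0$ and $1\le j\le m$, then $N=0$.
\end{enumerate}
By the argument of Remark \ref{rem:sym}, (H2) holds as soon as $\theta+A_1\theta\tp A_1^{-1}$ has distinct eigenvalues. Hence both conditions hold outside a proper algebraic set, and for $n=2$ the first implies the second.

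\begin{theorem}\label{thm:latent}
Let $n\ge2$ and $m,m'\ge1$. Let $\tau\in\cT^+_{m,n}$ satisfy (H1) and (H2), and let $\tau'\in\cT^+_{m',n}$. Then $X_\infty$ has the same law under $\tau$ and $\tau'$ if and only if $m'=m$ and $\tau'$ is equivalent to $\tau$.
\end{theorem}

Replacing $Y^j$ by $Y^j/s_j$, we assume throughout this section that $s=\mathbf1$, and likewise for $\tau'$. We put
\[
\ell_j(\xi)=\gamma_j\cdot\xi,\qquad p_j(\xi)=q_j(\xi)+\ell_j(\xi)^2=\xi\tp\bar A_j\xi,\qquad\Psi(\xi)=\Phi(-i\Gamma\tp\xi,\xi).
\]
Thus $e^{-\Psi}$ is the characteristic function of $X_\infty$. A positive definite quadratic form in $n\ge2$ variables is irreducible over $\R$, and (H1) says that $q_j$ does not divide $\Theta q_j$ and that $p_j$ does not divide $\Theta p_j$. For $\xi\neq0$ we define
\begin{gather*}
I_T(\xi)=\int_0^Ta\cdot\psi_t(-i\Gamma\tp\xi,\xi)\dd t,\qquad H(\xi)=\sum_ja_j\int_0^\infty h_j(\xi_t)\dd t,\\
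\Lambda=\sum_ja_j\Big(\frac{i\tilde\kappa_j\cdot\xi-(b\tp h)_j+\Theta h_j}{2h_j}-\Theta\log(h_j-i\ell_j)\Big).
\end{gather*}
We need the following expansions, which are proved after the theorem.

\begin{lemma}\label{lem:wkb}
Let $\tau\in\cT^+_{m,n}$ with $s=\mathbf1$. Fix $\xi\ne0$ and $T>0$, and write $\psi^r_t=\psi_t(-ir\Gamma\tp\xi,r\xi)$. Then, as $r\to\infty$,
\begin{enumerate}[label=\roman*)]
\item $\|\psi^r_t-rh(\xi_t)\|\le K(1+re^{-\varepsilon rt})$ for $0\le t\le T$;
\item $\Psi(r\xi)=r^2\xi\tp G\xi-ir\nu\cdot\xi+rH(\xi)+o(r)$;
\item $\Psi(r\xi)-\Psi(r\xi_T)=\int_0^TF(0,r\xi_t)\dd t+I_{T+1}(r\xi)-I_1(r\xi_T)+O(e^{-\varepsilon r})$;
\item $\Psi(r\xi)-\Psi(r\xi_T)=\int_0^T\big(F(rh(\xi_t),r\xi_t)+\Lambda(\xi_t)\big)\dd t+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
Only the direct implication requires a proof. Suppose that $\Psi=\Psi'$. By assertion ii) of Lemma \ref{lem:wkb}, we have $G'=G$, $\nu'=\nu$ and $H'=H$. The function $H$ is of class $\mathcal C^1$ on $\R^n\setminus\{0\}$, because the gradients of the $h_j$ are bounded. With $\Theta'=\partial_{\theta'}$, it satisfies
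\begin{equation}\label{Heq}
\Theta H=-\sum_{k=1}^ma_kh_k,\qquad\Theta'H=-\sum_{k=1}^{m'}a'_kh'_k .
\end{equation}
The first two steps extract $\theta$ and $m$ from $H$. The last two use the terms of order $1$ and $1/r$.

\medskip\noindent\textbf{Step 1: isolating one factor at a turning point.} Fix $j$ and write $q=q_j$. At most one form $q'_k$ is proportional to $q$. If there is one, define $c>0$ by $a'_kh'_k=c\,a_jh_j$; otherwise put $c=0$. Let $Q$ be the product of $\Theta q$ and of all the forms $q_k$, $q'_k$ which are not proportional to $q$. By (H1), $q$ and $Q$ are coprime, so $V=\{z\in\Cc^n:q(z)=Q(z)=0\}$ has dimension at most $n-2$.

We now allow complex times in $\xi_t=e^{-t\theta\tp}\xi$. By Theorem \ref{B}, for almost every $\xi\in\R^n$ the orbit $\{\xi_t:t\in\Cc\}$ avoids $V$. Moreover, $t\mapsto q(\xi_t)$ is entire and of exponential type. If it has no zero, it is the exponential of an affine function by Hadamard's theorem, and then $q\,\Theta^2q-(\Theta q)^2$ vanishes at $\xi$. This polynomial is not identically zero, since $q$ does not divide $\Theta q$. Hence we can fix $\xi^0\in\R^n\setminus\{0\}$ and $t_0\in\Cc$ such that $\zeta=\xi^0_{t_0}$ satisfies $q(\zeta)=0$ and $Q(\zeta)\ne0$. In particular $t_0$ is a simple zero of $q(\xi^0_t)$.

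For $z$ in a small ball around $\zeta$, let $t_*(z)$ be the zero of $u\mapsto q(z_u)$ close to $0$, and put
\[
P(z)=\int_0^{t_*(z)}\sqrt{q(z_u)}\dd u .
\]
This function is two-valued, like $\sqrt q$. We have $t_*=-q/\Theta q+O(q^2)$, and $q(z_u)/(u-t_*(z))$ is holomorphic and does not vanish. Therefore
\begin{equation}\label{P}
P=q^{3/2}\varphi,\qquad\Theta P=-\sqrt q,\qquad\varphi=-\frac2{3\,\Theta q}\ \text{ on }\{q=0\},
\end{equation}
where $\varphi$ is holomorphic in the ball. We claim that
\begin{equation}\label{PN}
\Theta'P=c\,\Theta P .
\end{equation}

Let $N_t=e^{-t\theta}\theta'e^{t\theta}$, so that $\partial_{N_t}[f(\xi_t)]=(\Theta'f)(\xi_t)$. We apply $\partial_{N_t}$ to the identity $H(\xi_t)=H(\xi)-\sum_ka_k\int_0^th_k(\xi_u)\dd u$. By \eqref{Heq}, for real $\xi\ne0$ and $t\ge0$,
\begin{equation}\label{cont}
\sum_ka'_kh'_k(\xi_t)=-\partial_{N_t}H(\xi)+\sum_ka_k\,\partial_{N_t}\int_0^th_k(\xi_u)\dd u .
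\end{equation}
For fixed $\xi$, the term $\partial_{N_t}H(\xi)$ is entire in $t$. Choose a small circle around $t_0$, and a path from $0$ to a point $t_1$ of this circle on which none of the $q_k(\xi^0_t)$, $q'_k(\xi^0_t)$ vanishes. For all real $\xi$ close to $\xi^0$, the identity \eqref{cont} continues analytically in $t$ along the path, and then once around the circle.

This last turn affects only the terms containing $\sqrt q$. It changes the sign of $\sqrt{q(\xi_{t_1})}$ and, by \eqref{P}, it adds $2P(\xi_{t_1})$ to the integral of $h_j$. Subtracting the two versions of \eqref{cont} at $t_1$, we obtain
\[
-2c\,a_j\sqrt{q(\xi_{t_1})}=2a_j(\Theta'P)(\xi_{t_1}).
\]
So the holomorphic function $c+\Theta'P/\sqrt q$ vanishes on the image of an open subset of $\R^n$ under $e^{-t_1\theta\tp}$. It therefore vanishes in the whole ball, which proves \eqref{PN}.

\medskip\noindent\textbf{Step 2: the matrix $\theta$ and the number of factors.} Let $\mathfrak n$ be the space of real matrices $N$ such that $\partial_NP=0$. By \eqref{PN} it contains $\theta'-c\theta$. If $N\in\mathfrak n$, then
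\[
\tfrac32\,\varphi\,\partial_Nq+q\,\partial_N\varphi=0 .
\]
The real quadratic form $\partial_Nq$ thus vanishes on $\{q=0\}$ near $\zeta$. It cannot be coprime to $q$, so $\partial_Nq=\beta q$ with $\beta\in\R$, and then $\partial_N\varphi=-\frac32\beta\varphi$. Since $\partial_N$ is tangent to $\{q=0\}$, the last formula in \eqref{P} shows in the same way that
\[
\partial_N\Theta q-\tfrac32\beta\,\Theta q\in\R q .
\]
By (H1), $\frac32\beta$ is therefore an eigenvalue of $\partial_N$ acting on quadratic forms modulo $\R q$. But in coordinates where $q(\xi)=\xi\cdot\xi$, the matrix $N+\frac\beta2\mathbf I_n$ is skew-symmetric, so all the eigenvalues of $\partial_N$ on quadratic forms have real part $\beta$. Hence $\beta=0$, that is, $NA_j+A_jN\tp=0$.

It follows that $[\partial_N,\Theta]P=-\partial_N\sqrt q=0$, so $\theta N-N\theta\in\mathfrak n$. Then $e^{t\theta}Ne^{-t\theta}\in\mathfrak n$, and $NA_j(t)+A_j(t)N\tp=0$ for all $t$.

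We apply this to $N=\theta'-c\theta$. As $A_j$ is invertible, $\tr N=0$. So $c=\tr\theta'/\tr\theta$ is positive and does not depend on $j$, and (H2) gives $\theta'=c\theta$. Since $c>0$, each $c\,a_jh_j$ equals some $a'_kh'_k$, and different $j$ give different $k$. By \eqref{Heq} we have $\sum_ka'_kh'_k=c\sum_ja_jh_j$, so $\tau'$ has no other factor and $m'=m$.

Replacing $\tau'$ by an equivalent parameter, still with $s'=\mathbf1$, we may now assume that $c=1$ and
\[
\theta'=\theta,\qquad A'_0=A_0,\qquad\tilde\mu'=\tilde\mu,\qquad h'_j=\rho_jh_j,\quad\text{where }\rho_j=a_j/a'_j .
\]

\medskip\noindent\textbf{Step 3: the term of order one.} Assertion iv) of Lemma \ref{lem:wkb}, which holds for every $T$, gives $\Lambda'=\Lambda$. Since $\log(h_j-i\ell_j)=\frac12\log p_j-i\arctan(\ell_j/h_j)$, we have
\begin{equation}\label{Lambda}
2\Lambda=\sum_ja_j\Big(\frac{\Theta q_j}{2q_j}-\frac{\Theta p_j}{p_j}-b_{jj}\Big)-\sum_{j\ne k}a_jb_{kj}\frac{h_k}{h_j}+i\sum_j\frac{a_j}{h_j}\Big(\tilde\kappa_j\cdot\xi+2\Theta\ell_j-\ell_j\frac{\Theta p_j}{p_j}\Big).
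\end{equation}
By Theorem \ref{C}, the functions $1$, $h_j$ and $h_jh_k$, $j<k$, are linearly independent over the rational functions. We may therefore compare their coefficients. The coefficient of $h_j$ gives
\begin{equation}\label{imag}
\tilde\kappa_j\cdot\xi+2\Theta\ell_j-\ell_j\frac{\Theta p_j}{p_j}=\rho_j^{-2}\Big(\tilde\kappa'_j\cdot\xi+2\Theta\ell'_j-\ell'_j\frac{\Theta p'_j}{p'_j}\Big).
\end{equation}

Suppose that $\ell_j\ne0$. By (H1) the left-hand side has a pole along $p_j$, so $p'_j=xp_j$ for some $x>0$. This reads $(\rho_j^2-x)q_j=x\ell_j^2-(\ell'_j)^2$. The right-hand side is a product of two real linear forms, so it vanishes at some $\xi\neq0$. Hence $x=\rho_j^2$ and $\ell'_j=\pm\rho_j\ell_j$. The poles in \eqref{imag} agree only if $\ell'_j=\rho_j^2\ell_j$. So $\rho_j=1$ and $\ell'_j=\ell_j$.

Suppose that $\ell_j=0$. Then the right-hand side of \eqref{imag} is a polynomial. So either $\ell'_j=0$, and we put $\epsilon_j=1$, or $\ell'_j\ne0$ and $\Theta p'_j/p'_j$ is constant, and we put $\epsilon_j=-1$. Now compare the first sums in \eqref{Lambda}. The indices with $\ell_j\ne0$ contribute equally up to constants, so
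\[
\sum_{j:\,\ell_j=0}(a_j-\epsilon_ja'_j)\frac{\Theta q_j}{q_j}\quad\text{is constant.}
\]
By (H1) these fractions have poles along distinct irreducible forms. Hence $a_j=\epsilon_ja'_j$, which forces $\epsilon_j=1$ and $\rho_j=1$.

In all cases $a'=a$, $A'_j=A_j$ and $\Gamma'=\Gamma$, and \eqref{imag} gives $\tilde\kappa'=\tilde\kappa$. Finally, the coefficient of $h_jh_k$ gives
\[
\frac{a_j(b'_{kj}-b_{kj})}{q_j}+\frac{a_k(b'_{jk}-b_{jk})}{q_k}=0,\qquad j\ne k .
\]
As $q_j$ and $q_k$ are not proportional, $b'$ and $b$ have the same off-diagonal entries.

\medskip\noindent\textbf{Step 4: the diagonal of $b$.} Write $b'=b+2\diag(d)$ with $d\in\R^m$. Fix $\xi\ne0$ and $T>0$, and put $\delta_t=(\psi')^r_t+d-\psi^r_t$. Completing the square in \eqref{riccati}, we find
\[
\dot\delta_j=-\omega_j\delta_j-(b\tp\delta)_j+v_j,\qquad\delta_0=d,
\]
where $\omega_j=\psi^r_j+(\psi')^r_j+d_j$ and $v_j=d_j^2+(b\tp d)_j$. With $E_j(u,t)=\exp(-\int_u^t\omega_j)$, this becomes
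\begin{equation}\label{duhamel}
\delta_{t,j}=d_jE_j(0,t)+\int_0^tE_j(u,t)\big(v_j-(b\tp\delta_u)_j\big)\dd u .
\end{equation}
By assertion i) of Lemma \ref{lem:wkb}, $|E_j(u,t)|\le Ke^{-\varepsilon r(t-u)}$ for $0\le u\le t\le T$. Integrating \eqref{duhamel} gives $\int_0^T\|\delta_t\|\dd t\le\frac Kr\big(1+\int_0^T\|\delta_t\|\dd t\big)$. So this integral is $O(1/r)$, and the term $b\tp\delta$ contributes $O(r^{-2})$ to $\int_0^T\delta_{t,j}\dd t$.

For the other two terms we use dominated convergence. By \eqref{chi} with $\lambda=-i\Gamma\tp\xi$, we have $E_j(0,\sigma/r)\to w_j(\sigma)^{-2}$. By assertion i), $E_j(t-\sigma/r,t)\to e^{-2h_j(\xi_t)\sigma}$ for $t>0$. Together with \eqref{wint}, this yields
\[
I'_T(r\xi)-I_T(r\xi)=-T\,a\cdot d+\frac1r\sum_ja_j\Big(\frac{d_j}{(h_j-i\ell_j)(\xi)}+\int_0^T\frac{v_j}{2h_j(\xi_t)}\dd t\Big)+o\Big(\frac1r\Big).
\]
We insert this in assertion iii). Since $\Psi'=\Psi$ and $F'=F$, we get
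\[
0=-T\,a\cdot d+\frac1r\int_0^T\sum_ja_j\Big(\frac{v_j}{2h_j}-d_j\,\Theta\frac1{h_j-i\ell_j}\Big)(\xi_t)\dd t+o\Big(\frac1r\Big).
\]
As $T$ and $\xi$ are arbitrary, the integrand vanishes identically. Taking its real part and using Theorem \ref{C}, we obtain $v_j/(2h_j)=d_j\Theta(h_j/p_j)$ for each $j$, that is,
\[
v_jp_j^2=d_j\,(p_j\Theta q_j-2q_j\Theta p_j).
\]
If $\ell_j=0$, this reads $v_jq_j=-d_j\Theta q_j$. If $\ell_j\ne0$, then $p_j$ is coprime to $q_j$, and so it divides $d_j\Theta p_j$. In both cases (H1) gives $d_j=0$. Hence $b'=b$ and $\tau'=\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wkb}]
i) Let $\eta=\psi^r_t-rh(\xi_t)$. By \eqref{eta} and Lemma \ref{lem:bound}, $\dot\eta_j=-(\psi^r_{t,j}+rh_j(\xi_t))\eta_j+O(r)$, and $\eta(0)=O(r)$. The assertion follows because $\re(\psi^r_{t,j}+rh_j(\xi_t))\ge\varepsilon r$ on $[0,T]$.

ii) By i), $\psi^r_t/r\to h(\xi_t)$ for every $t>0$. Lemma \ref{lem:bound} allows us to use dominated convergence in \eqref{Phi}.

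iii) For $T\le t\le T+1$, let $\hat\psi^r_t=\psi_{t-T}(-ir\Gamma\tp\xi_T,r\xi_T)$. By \eqref{flow}, the remainder in iii) is exactly
\[
\Phi(\psi^r_{T+1},r\xi_{T+1})-\Phi(\hat\psi^r_{T+1},r\xi_{T+1}).
\]
The difference $\delta=\psi^r-\hat\psi^r$ solves $\dot\delta_j=-(\psi^r_j+\hat\psi^r_j)\delta_j-(b\tp\delta)_j$, with $\delta_T=O(r)$. By i) on $[0,T+1]$, we have $\re\int_u^t(\psi^r_j+\hat\psi^r_j)\ge\varepsilon r(t-u)-K$. Variation of constants and Gronwall's lemma give $\|\delta_{T+1}\|\le Kre^{-\varepsilon r}$. We conclude because the $g_j$ are bounded on the convex set $\cU$.

iv) With $h_j$ and $\Theta h_j$ evaluated at $\xi_t$, the Riccati equation can be written
\[
\psi^r_{t,j}-rh_j=-\frac{\mathrm d}{\mathrm dt}\log(\psi^r_{t,j}+rh_j)+\frac{ir\tilde\kappa_j\cdot\xi_t-(b\tp\psi^r_t)_j+r\Theta h_j}{\psi^r_{t,j}+rh_j},
\]
where the logarithm is the principal one. The last quotient is bounded on $[0,T]$, uniformly in $r$. Hence $\int_0^T(\psi^r_{t,j}-rh_j(\xi_t))\dd t$ converges to
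\[
\log(h_j-i\ell_j)(\xi)-\log\big(2h_j(\xi_T)\big)+\int_0^T\frac{i\tilde\kappa_j\cdot\xi_t-(b\tp h(\xi_t))_j+\Theta h_j(\xi_t)}{2h_j(\xi_t)}\dd t .
\]
We apply this to $I_{T+1}(r\xi)$ and to $I_1(r\xi_T)$ in iii). The integrals over $[T,T+1]$ and the terms at time $T+1$ cancel, and what remains is iv).
\end{proof}

\begin{remark}
Some hypotheses are necessary in Theorem \ref{thm:latent}. A Cox--Ingersoll--Ross factor is the sum of two independent factors with smaller immigration, so $m$ is not identified if proportional matrices $A_j$ are allowed. The symmetric $\mathit{AD}(1,2)$ models of Remark \ref{rem:sym} violate (H1) and (H2), and they are not identified even when $Y$ is observed. We do not claim that (H1) and (H2) are minimal. The case $n=1$, where there is no turning point, is not covered.
\end{remark}

\section{Estimation from undated observations}

In this section $m$ and $n$ are fixed. The sample $Z_{(1)},\dots,Z_{(L)}$ consists either of independent draws from $\pi_\tau$, or of the values of the stationary process at times $\Delta,2\Delta,\dots,L\Delta$. Our estimators use neither $\Delta$ nor the order of the sample. A \emph{model} is a linear subspace $\mathcal E$ of the space of coefficients. For instance, $\mathit{AD}(1,n)$ as defined in \cite{BDF} is an open part of the model $\{A_0=0\}$.

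\subsection{Reduction to finitely many moments}

\begin{proposition}\label{prop:moments}
\begin{enumerate}[label=\arabic*)]
\item For each $k$, the equations $\int\cA_\tau f\dd\pi_\tau=0$, where $f$ runs over the polynomials of degree at most $k$, determine the moments of $\pi_\tau$ up to order $k$. These moments are rational functions of $\tau$ without poles in $\cT_{m,n}$.
\item There is an integer $k_0=k_0(m,n)$ such that two parameters of $\cT_{m,n}$ which give the same moments of $Z_\infty$ (respectively $X_\infty$) up to order $k_0$ give the same law of $Z_\infty$ (respectively $X_\infty$).
\item The empirical moments of the sample are strongly consistent and jointly asymptotically normal at rate $\sqrt L$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) The generator does not increase degrees. On the homogeneous part of degree $k\ge1$ it acts through the linear part of the drift. Each eigenvalue of this action is minus a sum of $k$ eigenvalues of $b$ or $\theta$, and so has negative real part. The moments are thus obtained recursively by Cramer's rule.

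2) Write the moments as $P_\beta(\tau)/Q_\beta(\tau)$, where $\beta$ is a multi-index and $Q_\beta\ne0$ on $\cT_{m,n}$. By Hilbert's basis theorem, finitely many of the polynomials $P_\beta(\tau)Q_\beta(\tau')-P_\beta(\tau')Q_\beta(\tau)$ generate the same ideal as all of them. The same holds for the subfamily of the moments of $X_\infty$. We conclude because the laws are determined by their moments.

3) Only the dependent case needs a proof. The chain $(Z_{l\Delta})_l$ is ergodic, since $\pi_\tau$ is its unique invariant law. Its transition operator acts as $e^{\Delta\cA_\tau}$ on the centered polynomials of degree at most $k$, with spectral radius less than one. So each of them has the form $u-e^{\Delta\cA_\tau}u$ for a polynomial $u$. Up to two boundary terms, its partial sums are then a martingale with stationary, ergodic and square-integrable increments. The ergodic theorem and the martingale central limit theorem apply.
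\end{proof}

The argument gives no numerical value of $k_0$. Any larger integer can be used below.

\subsection{Observed factors}

We use the first family of moment conditions of Hansen and Scheinkman \cite{HSc}; a similar estimator is built from cumulants in \cite{RH}. Let $\mathbf f$ be the vector of the monomials of degree at most $k_0$. Define linear maps on $\mathcal E$ by
\[
\mathbf M\sigma=\int\cA_\sigma\mathbf f\dd\pi_\tau,\qquad\mathbf M_L\sigma=\frac1L\sum_{l=1}^L\cA_\sigma\mathbf f(Z_{(l)}).
\]
We fix the unit of time by $\tr b=1$. Let $\hat\tau_L$ minimize the Euclidean norm $\|\mathbf M_L\sigma\|$ over the $\sigma\in\mathcal E$ which satisfy this linear constraint.

\begin{theorem}
Let $\tau$ be interior to $\cT_{m,n}\cap\mathcal E$ in $\mathcal E$. Suppose that $\tau$ is connected, $\mathfrak s(\tau)=\{0\}$ and $\tr b=1$. Then $\ker\mathbf M=\R\tau$. Almost surely, $\hat\tau_L$ is unique for large $L$ and converges to $\tau$, and $\sqrt L(\hat\tau_L-\tau)$ converges in distribution to a centered normal law.
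\end{theorem}

\begin{proof}
Clearly $\mathbf M\tau=0$. Suppose that $\mathbf M\sigma=0$. For small $\varepsilon$, we have $\tau+\varepsilon\sigma\in\cT_{m,n}$, and $\pi_\tau$ satisfies the moment equations of $\tau+\varepsilon\sigma$ up to order $k_0$. By Proposition \ref{prop:moments}, $\pi_{\tau+\varepsilon\sigma}=\pi_\tau$. Corollary \ref{cor:rigid} gives $\sigma\in\R\tau$.

Let $\mathbf K$ and $\mathbf K_L$ be the restrictions of $\mathbf M$ and $\mathbf M_L$ to the subspace $\{\tr b=0\}$. Then $\mathbf K$ is injective and $\mathbf K_L\to\mathbf K$ almost surely. So, for large $L$,
\[
\hat\tau_L-\tau=-(\mathbf K_L\tp\mathbf K_L)^{-1}\mathbf K_L\tp\,\mathbf M_L\tau .
\]
Since $\mathbf M_L\tau$ is the empirical mean of a vector of centered polynomials, the last assertion of Proposition \ref{prop:moments} and Slutsky's lemma complete the proof.
\end{proof}

\subsection{Latent factors}

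Let $n\ge2$. We fix the units and the labels by
\[
s=\mathbf1,\qquad\tr\theta=1,\qquad\tr A_1<\dots<\tr A_m .
\]
Let $\Omega$ be an open subset of the affine space $\mathcal E\cap\{s=\mathbf1,\ \tr\theta=1\}$, made of parameters of $\cT^+_{m,n}$ which are labelled in this way and satisfy (H1) and (H2). Denote by $\mathbf m(\sigma)$ the vector of the moments of $X_\infty$ up to order $k_0$ under $\sigma$, and by $\mathbf m_L$ the corresponding empirical vector. Let $\check\tau_L$ minimize $\|\mathbf m(\sigma)-\mathbf m_L\|$ over a compact set $\mathcal K\subset\Omega$.

\begin{theorem}
For every $\tau\in\mathcal K$, the estimator $\check\tau_L$ converges almost surely to $\tau$. If $\tau$ is interior to $\mathcal K$ and lies outside a certain proper algebraic subset, then $\sqrt L(\check\tau_L-\tau)$ converges in distribution to a centered normal law.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:latent} and Proposition \ref{prop:moments}, the map $\mathbf m$ is continuous and injective on $\Omega$. As $\|\mathbf m(\check\tau_L)-\mathbf m(\tau)\|\le2\|\mathbf m_L-\mathbf m(\tau)\|$, consistency follows from compactness.

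By the constant rank theorem and injectivity, the differential of $\mathbf m$ is injective at the points where its rank is maximal. Since $\mathbf m$ is rational, the other points lie in a proper algebraic subset. Let $\tau$ be an interior point at which the differential $\mathbf J$ is injective. The first order condition for $\check\tau_L$ gives
\[
\check\tau_L-\tau=\big((\mathbf J\tp\mathbf J)^{-1}\mathbf J\tp+o(1)\big)\big(\mathbf m_L-\mathbf m(\tau)\big)\quad\text{almost surely},
\]
and we apply the last assertion of Proposition \ref{prop:moments}.
\end{proof}

\appendix
\section*{Appendix}

The first result is the Kamke--M\"uller comparison theorem, see \cite{Walter}.

\begin{fact}\label{A}
Let $f:\R_+\times\R^m\to\R^m$ be continuous and locally Lipschitz in $x$, with $f_j(t,x)$ non-decreasing in $x_k$ for $k\ne j$. Let $x$ and $y$ be locally absolutely continuous, with $\dot x\le f(t,x)$ and $\dot y\ge f(t,y)$ almost everywhere. If $x_0\le y_0$, then $x_t\le y_t$ for all $t\ge0$.
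\end{fact}

The second one follows from the rank theorem and the stratification of analytic sets, see \cite{Chirka}. We apply it to the map $(t,z)\mapsto e^{t\theta\tp}z$ on $\Cc\times V$.

\begin{fact}\label{B}
The image in $\Cc^n$ of a complex analytic set of dimension at most $n-1$ under a holomorphic map is contained in a countable union of locally closed complex submanifolds of dimension at most $n-1$. In particular, it meets $\R^n$ in a set of Lebesgue measure zero.
\end{fact}

The last one is the quadratic case of Kummer theory, see \cite[Chapter VI, \S8]{Lang}.

\begin{fact}\label{C}
Let $q_1,\dots,q_m\in\R[\xi_1,\dots,\xi_n]$ be irreducible and pairwise non-proportional. Then the $2^m$ products $\prod_{j\in S}\sqrt{q_j}$, $S\subset\{1,\dots,m\}$, are linearly independent over the field $\R(\xi_1,\dots,\xi_n)$.
\end{fact}

\end{document}
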